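# How Often Can Model Selection in Contextual Bandits Be Costless?

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnamurthy and Athey (2021) showed that model selection in realizable stochastic contextual bandits becomes costless after an instance-dependent burn-in. It cannot be costless at every horizon. We determine at how many horizons it can be, uniformly over instances, with horizons counted in doubling epochs.

Let $d(T)$ be the effective dimension given by the bias-variance trade-off at horizon $T$. Given an offline model selection oracle with fast rates, and without realizability, our algorithm matches the bias-variance regret bound up to a constant in all but about $2\log_2 d(T)$ of the epochs before $T$, with high probability. The factor 2 is optimal, already for two finite classes. When $d(T)\le T^\alpha$, the largest fraction of costless epochs that can be guaranteed for general classes with high confidence is
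$$\max\Big\{1-2\alpha,\ \frac{1-\alpha}{2},\ 3-2\sqrt2\Big\},$$
up to an arbitrarily small error. The lower bounds use two arms and apply to all algorithms.

## 1 Introduction

A contextual bandit algorithm based on regression must choose how much to explore. The right amount depends on how quickly the reward model can be learned, which in turn depends on which model class fits the data. We call model selection *costless* at a horizon if the regret there matches the bound available to an algorithm that is told the best class for that horizon.

Krishnamurthy and Athey (2021) approach this problem with an offline model selection oracle. Suppose there are $K$ arms and the smallest realizable class has dimension $d_{i^*}$. Their algorithm, Mod-IGW, has regret $\tilde O(d_{i^*}^2+\sqrt{Kd_{i^*}T})$. The first term is dropped under an assumption that makes misspecification visible to every policy. Both statements hide a constant that diverges as the simpler classes approach the truth, so the number of horizons left uncovered is not bounded in terms of the dimensions. Some horizons must be left uncovered (Marinov and Zimmert, 2021).

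This paper asks how many. We divide time into epochs $[2^m,2^{m+1})$ and give two answers.

First, the quantity $d_{i^*}^2$ has an instance-independent meaning. The exceptional horizons can be confined to about $\log_2(d_{i^*}^2)$ epochs, and no algorithm can guarantee fewer. The instance decides where these epochs fall. The upper bound extends to non-realizable problems, where each doubling of the effective dimension costs at most about two epochs.

Second, suppose the effective dimension at horizon $T$ is at most $T^\alpha$. The best fraction of costless epochs that can be guaranteed with high confidence is
$$
\phi(\alpha):=\begin{cases}1-2\alpha, & 0\le\alpha\le 1/3,\\ (1-\alpha)/2, & 1/3\le\alpha\le4\sqrt2-5,\\ 3-2\sqrt2, & 4\sqrt2-5\le\alpha\le1.\end{cases}\tag{1}
$$
In particular, one algorithm is costless in 17% of the epochs however fast the effective dimension grows, and the constant $3-2\sqrt2\approx0.1716$ cannot be raised.

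The upper bounds assume only the estimation oracle of Krishnamurthy and Athey (2021). They need no misspecification test oracle.

### 1.1 Related Work

**Guarantees at every horizon.** Foster et al. (2020) asked whether costless model selection is possible. Marinov and Zimmert (2021) answered negatively through a trade-off between the regrets on two classes. Their stochastic lower bound is tight for proper algorithms and holds in a weaker form for all algorithms. Master algorithms such as those of Agarwal et al. (2017) and Pacchiano et al. (2024) pay a polynomial factor in complexity in their bounds. These results concern the size of the price. To our knowledge, the number of horizons at which it must be paid has not been determined.

**Costless guarantees under assumptions.** Krishnamurthy and Athey (2021) and Ghosh et al. (2021) obtain additive costs that depend on the separation between the truth and the misspecified classes. Krishnamurthy et al. (2024) compete with the evolving bias-variance trade-off. They assume realizability, gradually increasing complexity, and diminishing returns in policy value. We use the same kind of benchmark without these assumptions, and bound the set of horizons where it is missed.

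**Techniques.** We borrow the following ideas.

- Inverse gap weighting is due to Abe and Long (1999) and Foster and Rakhlin (2020). Lemma 1 is a version of the inductive step of Simchi-Levi and Xu (2020).
- Monitoring rewards and reverting to a trusted policy comes from Krishnamurthy et al. (2021).
- Running through decreasing complexities within an epoch resembles the algorithm of Hadiji (2019).
- Pacchiano et al. (2024) infer regret coefficients from observed reward gaps, as our update rule does.
- Each region of our hard instances is a two-armed version of the construction of Marinov and Zimmert (2021). We analyze it by the second moment method for mixtures (Ingster and Suslina, 2003).
- The recurrence in Lemma 10 is of a type familiar from online algorithms, where $3+2\sqrt2$ also appears (Badanidiyuru Varadaraja, 2011).

## 2 Preliminaries

In each round, a context $x_t$ and a reward vector in $[0,1]^K$ are drawn independently from a fixed distribution. A *kernel* maps contexts to distributions over arms. The learner chooses a kernel $p_t$ from the past, draws $a_t\sim p_t(\cdot|x_t)$, and observes the reward $r_t$ of that arm. A *model* maps context-arm pairs to $[0,1]$, and $f^*$ is the true mean reward.

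For a model $f$ and a kernel $p$, write
$$
\mathrm{Val}_f(p)=\mathbb E_{x,\,a\sim p}[f(x,a)],\qquad \mathrm{Reg}_f(p)=\max_{p'}\mathrm{Val}_f(p')-\mathrm{Val}_f(p),
$$
and $\|f-f^*\|_p^2=\mathbb E_{x,\,a\sim p}[(f(x,a)-f^*(x,a))^2]$. We omit the subscript when $f=f^*$, and we let $v^*$ be the optimal value. Cumulative regret is the random variable
$$R_t=\sum_{t'\le t}\mathrm{Reg}(p_{t'}).$$

The model classes are $\mathcal F_1,\dots,\mathcal F_M$. As in Krishnamurthy and Athey (2021), the bias of class $j$ is $B_j=\sup_p\inf_{f\in\mathcal F_j}\|f-f^*\|_p^2$.

### 2.1 Estimation Oracle

**Assumption 1 (Estimation Oracle).** There are numbers $C_0\ge1$ and $1\le d_1\le\dots\le d_M$ with the following property. For every kernel $p$, sample size $n$ and $\zeta\in(0,1)$, the oracle fitted to $n$ independent samples collected under $p$ returns a model $\hat f$ that satisfies, with probability at least $1-\zeta$,
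$$
\|\hat f-f^*\|_p^2\le\min_j\Big(C_0B_j+\frac{d_j\ln(en)\ln(e/\zeta)}{n}\Big).
$$

Assumption 2 of Krishnamurthy and Athey (2021) implies this, with $d_j$ of order $\ln(eM)$ times the VC subgraph dimension of $\mathcal F_j$. For finite classes it holds with $C_0=3$ and $d_j$ a constant multiple of $\ln(2M|\mathcal F_j|)$ (Appendix D). The lower bounds use these values.

The *effective dimension* at sample size $s>0$ is
$$d(s)=\min_j\,(d_j+C_0B_js).$$
The function $d(s)$ is non-decreasing and $d(s)/s$ is non-increasing. If $B_{i^*}=0$, then $d(s)\le d_{i^*}$ for all $s$.

Epoch $m\ge0$ consists of the rounds $2^m\le t<2^{m+1}$. Given $\delta\in(0,1)$ and $\eta\in(0,1/100]$, set
$$
\zeta_m=\frac{\delta}{(m+4/\eta)^3},\qquad L_m=(m+4/\eta)\ln(e/\zeta_m),\qquad s_m=\frac{2^m}{4L_m}.
$$
For $t$ in epoch $m$, our benchmark is
$$
R_t^\circ=\min_j\sqrt{K\,(d_jL_mt+C_0B_jt^2)}\ \le\ \sqrt{KL_m\,d(t)\,t}.\tag{2}
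$$
Up to logarithmic factors, this is the bound of Simchi-Levi and Xu (2020) when the oracle's error curve is known.

## 3 Algorithm

For a model $f$ and an accuracy $\epsilon>0$, let $\mathrm{IGW}(f,\epsilon)$ be the following kernel. Choose $\hat a\in\arg\max_af(x,a)$, give each $a\ne\hat a$ probability
$$
\frac1{K\big(1+(f(x,\hat a)-f(x,a))/\epsilon\big)},
$$
and give the remaining probability to $\hat a$.

Our algorithm, Ladder-IGW, keeps an incumbent kernel $q$ and a lower confidence bound $v$ on its value. In epoch $m$ it tries to improve the incumbent by halving the accuracy repeatedly, down to a target $\epsilon_m$.

**Algorithm 1** Ladder-IGW

**input:** $d_1$, $\delta$, $\eta$, and $\kappa\in[\eta,3/10]$.

Start with $v=0$ and $q$ uniform. In each epoch $m=0,1,\dots$:

1. Compute $\epsilon_m$ from (4). If $\epsilon_m\ge1$, go to step 4.
2. Set $f\equiv0$, and let $H$ be the least integer with $2^H\epsilon_m\ge1$.
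3. For levels $h=H,H-1,\dots,0$:
   - Set $\epsilon=2^h\epsilon_m$, $n_h=\lceil2^{m-2-(1+\eta)h}\rceil$ and $p=\mathrm{IGW}(f,\epsilon)$.
   - Play $p$ for $n_h$ rounds. If the running sum of $v-r_t$ at this level exceeds $5n_h\epsilon$, go immediately to step 4.
   - Let $\bar r$ be the mean reward at this level. If $\bar r-\epsilon>v$, set $v=\bar r-\epsilon$ and $q=p$.
   - Replace $f$ by the oracle's output on these $n_h$ samples.
4. Play $q$ for the rest of the epoch, and record $v_m=v$.

The target depends on past improvements. Put
$$
w_k=v_{k+1}-v_k,\qquad z_k=\frac{w_k}{7\epsilon_k}.
$$
Call $k$ a *surprise* if $z_k>128$, and in that case put $u_k=\log_2(z_k/128)$. With the inner maxima taken over surprises $k\le m-2$, define
$$
\hat d_m=\max\Big\{d_1,\ \max_k\frac{z_k^{1-\eta}s_k\epsilon_k^2}{32K}\Big\},\qquad \underline\epsilon_m=\sqrt{\frac{32K\hat d_m}{s_m}},\tag{3}
$$
$$
\epsilon_m=\max\Big\{\underline\epsilon_m,\ \max_k\ \epsilon_k\,2^{u_k-(1-\kappa)(m-k-2)}\Big\}.\tag{4}
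$$

### 3.1 Understanding Ladder-IGW

This subsection is informal, and treats $K$ and $d_1$ as constants. Suppose a gain of $\Delta$ per round can be found only with a class of dimension $d$. Three times matter.

1. Until time $d/\Delta^2$, the benchmark allows the learner to ignore the gain.
2. Finding the gain costs about $d/\Delta$ in exploration. A learner spending $\sqrt t$ finds it at time $d^2/\Delta^2$, having lost $d^2/\Delta$.
3. The benchmark $\sqrt{dt}$ catches up with this loss at time $d^3/\Delta^2$.

The costly period therefore spans a factor $d^2$, whatever the value of $\Delta$. A late discovery also proves that the effective dimension is large, and (3) records this. The same increase in dimension is then never paid for twice.

Rule (4) adds extra exploration after a surprise, while cumulative regret is above the benchmark anyway. This lengthens the current costly period, but it brings the next discovery forward. When surprises can be frequent, the best balance is $\kappa=1-1/\sqrt2$.

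## 4 Main Results

Let $C$ be a sufficiently large absolute constant. For $\lambda\ge1$, an epoch is *$\lambda$-costly* if $R_t>\lambda C\eta^{-2}R_t^\circ$ for some round $t$ in it. An epoch that is not 1-costly is *costless*.

**Theorem 1.** Suppose Assumption 1 holds, and run Ladder-IGW with $\kappa=\eta$. With probability at least $1-\delta$, for all $T=2^n$ and $\lambda\ge1$, the number of $\lambda$-costly epochs among the first $n$ is at most
$$
\Big((2+18\eta)\log_2\frac{d(T)}{d_1}-4\log_2\lambda\Big)_+.
$$

Under realizability, the count stays bounded as $T$ grows.

**Corollary 1.** Suppose also that $B_{i^*}=0$. With probability at least $1-\delta$,
$$R_t\le C\eta^{-2}\sqrt{Kd_{i^*}L_mt}$$
holds throughout every epoch $m$, with at most $(2+18\eta)\log_2(d_{i^*}/d_1)$ exceptions. In the exceptional epochs it holds with an extra factor $(d_{i^*}/d_1)^{1/2+5\eta}$.

Theorem 1 gives no costless epochs once $d(T)/d_1\ge\sqrt T$. The next theorem covers that range too.

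**Theorem 2.** Suppose Assumption 1 holds. With probability at least $1-\delta$, Ladder-IGW satisfies the following for all $T=2^n$.

1. If $\kappa=\eta$ and $d(T)\le d_1T^\alpha$ with $\alpha\in[0,1]$, then at least $\big(\max\{1-2\alpha,\frac{1-\alpha}2\}-18\eta\big)n$ of the first $n$ epochs are costless.
2. If $\kappa=1-1/\sqrt2$, then at least $(3-2\sqrt2-6\eta)n$ of the first $n$ epochs are costless, whatever the value of $d(T)$.

The lower bounds use two arms, Bernoulli rewards, and nested finite classes. The algorithm is arbitrary. It may be randomized and may know the classes and the context distribution.

**Theorem 3.** For every $\nu\in(0,1)$ there is $c>0$ such that the following holds for infinitely many $D$. There are classes $\mathcal F_1\subset\mathcal F_2$, with $|\mathcal F_1|=1$ and $\log_2|\mathcal F_2|\le D$, on which every algorithm satisfies at least one of these statements.

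1. When $f^*\in\mathcal F_1$, the expected number of epochs throughout which $R_t\ge D^c\sqrt t$ is at least $\nu^{-1}\log_2D$.
2. For some $f^*\in\mathcal F_2$, with probability at least $1-\nu$, for every $\lambda\ge1$ there are at least $(2-\nu)\log_2D-4\log_2\lambda$ epochs throughout which $R_t\ge\lambda D^c\sqrt{Dt}$.

In both statements, only epochs ending by round $D^{1/c}$ are counted.

**Theorem 4.** For every $\alpha\in(0,1]$ and $\nu>0$ there is $c>0$ such that the following holds for infinitely many $T=2^n$. There is a sequence of at most $1/c$ classes such that, for every algorithm, some $f^*$ in the largest class has $d(T)\le T^\alpha$ and satisfies, with probability at least $c$,
$$R_t\ge T^c\sqrt{d(t)\,t}$$
throughout at least $(1-\phi(\alpha)-\nu)n$ of the first $n$ epochs.

**Implications for large-horizon guarantees.** The factors $D^c$ and $T^c$ dominate every polylogarithmic factor at the horizons concerned. The lower bounds therefore do not depend on the constants or logarithms in our definition of costless.

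Theorem 3 shows that no refinement of Mod-IGW, and no other algorithm, can improve the factor 2 in Corollary 1. It also shows that the coefficient 4 in Theorem 1 is optimal for algorithms that perform well on the simple class. Theorems 2 and 4 together establish (1).

## 5 Conclusion

The price of model selection cannot be avoided, but it can be confined to about two epochs per doubling of the effective dimension. Even when that dimension grows as fast as possible, a fraction arbitrarily close to $3-2\sqrt2$ of the epochs can be kept costless. An offline oracle suffices for both guarantees, and neither can be improved for general classes.

**Limitations:** The probability in Theorem 4 is a small constant. The theorem settles high-confidence guarantees and leaves the best expected fraction open. The hard classes are unstructured and depend on $D$ or $T$, so particular families, such as linear classes, may allow more. The two parts of Theorem 2 use different values of $\kappa$.

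## References

Abe, N. and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. E. (2017). Corralling a band of bandit algorithms. *COLT*.

Badanidiyuru Varadaraja, A. (2011). Buyback problem: Approximate matroid intersection with cancellation costs. *ICALP*.

Foster, D. J., Krishnamurthy, A., and Luo, H. (2020). Open problem: Model selection for contextual bandits. *COLT*.

Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. arXiv:2002.04926.

Ghosh, A., Sankararaman, A., and Ramchandran, K. (2021). Model selection for generic contextual bandits. arXiv:2107.03455.

Hadiji, H. (2019). Polynomial cost of adaptation for $\mathcal X$-armed bandits. *NeurIPS*.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

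Krishnamurthy, S. K. and Athey, S. (2021). Optimal model selection in contextual bandits with many classes via offline oracles. arXiv:2106.06483v1.

Krishnamurthy, S. K., Hadad, V., and Athey, S. (2021). Adapting to misspecification in contextual bandits with offline regression oracles. arXiv:2102.13240.

Krishnamurthy, S. K., Propp, A. M., and Athey, S. (2024). Towards costless model selection in contextual bandits: A bias-variance perspective. *AISTATS*.

Marinov, T. V. and Zimmert, J. (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.

Pacchiano, A., Dann, C., and Gentile, C. (2024). Data-driven online model selection with regret guarantees. *AISTATS*.

Simchi-Levi, D. and Xu, Y. (2020). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. arXiv:2003.12699.

## A Additional Preliminaries

### A.1 Additional Notation

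Let $g_m=v^*-v_m$, with $v_{-1}=0$. This sequence is non-increasing. Define
$$\beta(s)=\sqrt{32Kd(s)/s},\qquad\beta_m=\beta(s_m).$$
Then $\beta(s)$ is non-increasing and $\sqrt s\,\beta(s)$ is non-decreasing. For $t$ in epoch $m$, we have $2^m\beta_m\le12R_t^\circ$.

The derivative of $\ln L_m$ in $m$ lies between $0$ and $2/(m+4/\eta)\le\eta/2$. Hence
$$2^{1-\eta}\le s_{m+1}/s_m\le2.\tag{5}$$
Rules (3) and (4) then give
$$
\epsilon_0>1,\qquad\underline\epsilon_{m+1}\ge2^{-1/2}\underline\epsilon_m,\qquad\epsilon_{m+1}\ge2^{-(1-\kappa)}\epsilon_m.\tag{6}
$$
We also use $1-2^{-\eta}\ge\eta/2$, and we write $\theta=(1+\eta)/(1-3\eta)\le1+5\eta$.

At every level, $\epsilon<2$ and $2^{m-2-(1+\eta)h}\epsilon^2\ge32KL_m$. So the number rounded up in $n_h$ is at least 1, and rounding at most doubles it. It follows that $H\le m$, that $n_h\epsilon\ge1$, and that $\sum_hn_h\le2^m$. In particular, the levels fit inside the epoch.

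### A.2 Properties of the Action Selection Kernel

Call a model $f$ *$\epsilon$-accurate* if $|\mathrm{Reg}_f(\pi)-\mathrm{Reg}(\pi)|\le\frac12\mathrm{Reg}(\pi)+\epsilon$ for every kernel $\pi$. The zero model is 1-accurate.

**Lemma 1.** Let $f$ be $\epsilon$-accurate and $p=\mathrm{IGW}(f,\epsilon)$. Then $\mathrm{Reg}(p)\le4\epsilon$. If $\|f'-f^*\|_p^2\le\epsilon^2/(32K)$, then $f'$ is $\epsilon/2$-accurate.

*Proof.* Each arm contributes at most $\epsilon/K$ to $\mathrm{Reg}_f(p)$. Thus $\mathrm{Reg}(p)\le2(\mathrm{Reg}_f(p)+\epsilon)\le4\epsilon$.

For every kernel $\pi$, we have $\mathbb E_{x,a\sim\pi}[1/p(a|x)]\le K(1+\mathrm{Reg}_f(\pi)/\epsilon)$. By Cauchy–Schwarz and the accuracy of $f$,
$$
|\mathrm{Val}_{f'}(\pi)-\mathrm{Val}(\pi)|\le\sqrt{\frac{\epsilon(\epsilon+\mathrm{Reg}_f(\pi))}{32}}\le\frac{\sqrt{\epsilon(\epsilon+\mathrm{Reg}(\pi))}}4\le\frac\epsilon4+\frac{\mathrm{Reg}(\pi)}8.
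$$
It follows that $|\max_\pi\mathrm{Val}_{f'}(\pi)-v^*|\le\epsilon/4$. Adding the two bounds proves the claim. ∎

### A.3 High Probability Events

Imagine that all $n_h$ samples of a level are drawn when it starts, even if the level is later abandoned. Let $\mathcal W$ be the event that, at every level of every epoch:

- all partial sums of $r_t-\mathrm{Val}(p)$ have absolute value at most $n_h\epsilon$;
- the oracle's output satisfies $\|\hat f-f^*\|_p^2\le\beta(s_m2^{-(1+\eta)h})^2/(32K)$.

Condition on the past at the start of a level. By the maximal Hoeffding inequality, the first condition fails with probability at most $2e^{-2n_h\epsilon^2}\le\zeta_m$. By Assumption 1, the second fails with probability at most $\zeta_m$. Since $\sum_m2(m+1)\zeta_m\le\delta$, we have $\Pr(\mathcal W)\ge1-\delta$.

## B Analyzing Ladder-IGW

We work on $\mathcal W$ throughout this section. On this event, $v\le\mathrm{Val}(q)\le v^*$ at all times.

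### B.1 Regret and Certificates

**Lemma 2.** For $t$ in epoch $m$, we have $R_t=O\big(2^m(g_{m-1}+\epsilon_m/\eta^2)\big)$, with an absolute constant.

*Proof.* Suppose a level of epoch $l$ lasts $i$ rounds. Its regret is
$$
i(v^*-v)+\sum(v-r_t)+\sum(r_t-\mathrm{Val}(p))\le ig_{l-1}+(5n_h\epsilon+1)+n_h\epsilon\le ig_{l-1}+7n_h\epsilon.
$$
The incumbent has regret at most $g_{l-1}$ per round. Summing over levels, epoch $l$ contributes at most $2^l(g_{l-1}+7\epsilon_l/\eta)$.

Write $g_{l-1}=g_{m-1}+\sum_{k=l-1}^{m-2}w_k$. Here $w_{-1}=0$, because epoch 0 has no levels. Then
$$
\sum_{l\le m}2^lg_{l-1}\le2^{m+1}g_{m-1}+\sum_{k=0}^{m-2}2^{k+2}w_k.
$$
If $k$ is a surprise, (4) gives $w_k\le896\epsilon_{k+2}$. Otherwise $w_k\le896\epsilon_k\le3584\epsilon_{k+2}$ by (6). Finally, (6) and $\kappa\ge\eta$ give $\sum_{l\le m}2^l\epsilon_l\le2^{m+1}\epsilon_m/\eta$. ∎

The next lemma turns a missed gain into a lower bound on the benchmark, at both earlier and later epochs.

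**Lemma 3.** If $z\ge1$ and $g_k\ge7z\epsilon_k$, then for every $m$,
$$
\beta_m\ge\min\Big\{z\epsilon_k,\ z^{(1-\eta)/2}\epsilon_k\sqrt{s_k/s_m}\Big\}.
$$

*Proof.* Put $\sigma=s_kz^{-1-\eta}$. We claim that $\beta(\sigma)>z\epsilon_k$.

Suppose not. Since $\sqrt s\,\beta(s)$ is non-decreasing, $\beta(s_k2^{-(1+\eta)h})\le2^h\epsilon_k$ whenever $2^h\ge z$. Let $h_0=\lfloor\log_2z\rfloor$. As $z\epsilon_k\le1/7$, epoch $k$ has levels and $h_0<H$.

A level that starts with an $\epsilon$-accurate model has $\mathrm{Reg}(p)\le4\epsilon$. On $\mathcal W$, it is not abandoned and it ends with $v\ge v^*-6\epsilon$. By Lemma 1 and induction, this applies to levels $H,\dots,h_0$. Hence $g_k\le6z\epsilon_k$, a contradiction.

The lemma now follows from $\beta(s)\ge\beta(\sigma)\min\{1,\sqrt{\sigma/s}\}$. ∎

Fix $T=2^n$ and let $N=n-1$. For the analysis, replace $v_{N+1}$ by $v^*$, and define $w_N$, $z_N$, $\hat d_{N+2}$ and $\epsilon_{N+2}$ accordingly. This changes nothing in the first $n$ epochs, and it preserves $w_k\le g_k$. From now on, surprises have index at most $N$.

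Apply Lemma 3 to a surprise $k$, with $z=z_k$ and $m=k$. It shows that the $k$-th term in (3) is at most $d(s_k)$. Therefore
$$
\underline\epsilon_m\le\beta_m\quad(m\le N),\qquad\hat d_{N+2}\le d(T).\tag{7}
$$

### B.2 Under Exploration and Over Exploration

Define two sets of epochs in $\{0,\dots,N\}$.

- $\mathcal L(\lambda)$ contains $m$ if some surprise $k$ satisfies $0\le k+1-m\le\theta u_k-2\log_2\lambda-3$.
- $\mathcal O(\lambda)$ contains $m$ if some surprise $k$ satisfies $0\le m-k-1\le\frac{\theta u_k}{1-2\kappa}-2\log_2\lambda-3$.

**Lemma 4.** If $m\le N$ and $m\notin\mathcal O(\lambda)$, then $\epsilon_m\le\lambda\underline\epsilon_m$.

*Proof.* Otherwise, by (3)–(5), some surprise $k\le m-2$ satisfies
$$
2^{u_k-(1-\kappa)(m-k-2)}>\lambda\,2^{(1-\eta)(u_k+7)/2-(m-k)/2}.
$$
This gives $(1-2\kappa)(m-k)<(1+\eta)u_k-2\log_2\lambda-2$. Hence $m\in\mathcal O(\lambda)$. ∎

**Lemma 5.** If $m\le N$, $m\notin\mathcal L(\lambda)$ and $\epsilon_m\le64\lambda\beta_m$, then epoch $m$ is not $\lambda$-costly.

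*Proof.* The case $m=0$ is trivial, so let $l=m-1\ge0$. Since $\beta_l\le\sqrt2\beta_m$, Lemma 2 shows that it suffices to prove
$$g_l\le\frac{2^{10}}\eta\max\{\lambda\beta_l,\epsilon_m\}.$$
Suppose this fails. Let $k'\le N$ be the last index with $g_{k'}\ge g_l/2$. Then $\sum_{k=l}^{k'}w_k>g_l/2$. So some $k\in[l,k']$ has
$$
g_k\ge g_l/2,\qquad w_k\ge\frac\eta4\,g_l\,2^{-\eta(k-l)}\ge256\lambda\beta_l\,2^{-\eta(k-l)}.\tag{8}
$$

We check that $\epsilon_k\le g_l/14$. If $k=l$, this follows from $\epsilon_l\le2\epsilon_m$. If $k\ge m$, consider the terms of (4) that define $\epsilon_k$. The first is at most $\beta_k\le\beta_l$. Those from surprises $j\le m-2$ are at most $\epsilon_m$. Those from surprises $j\ge l$ are at most $w_j/896\le g_l/896$.

Thus $z=g_k/(7\epsilon_k)$ is at least $\max\{1,z_k\}$, and $z\epsilon_k\ge g_l/14>\beta_l$. Lemma 3 and (5) give
$$\beta_l\ge z_k^{(1-\eta)/2}\epsilon_k\,2^{(1-\eta)(k-l)/2}.$$
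Substituting this into (8) yields $z_k^{(1+\eta)/2}\ge36\lambda\,2^{(1-3\eta)(k-l)/2}$. Taking logarithms,
$$
0\le(1-3\eta)(k-l)\le(1+\eta)\log_2(z_k/128)-2\log_2\lambda-3.
$$
So $k$ is a surprise and $m\in\mathcal L(\lambda)$, a contradiction. ∎

### B.3 Proof of Theorem 1

Select surprises greedily in decreasing order of $u_k$, skipping any index adjacent to one already selected. Call the selected set $\mathcal S$, and let $U=\sum_{k\in\mathcal S}u_k$.

Every surprise equals, or is adjacent to, a selected surprise whose $u$ is at least as large. Its intervals in $\mathcal L(\lambda)$ and $\mathcal O(\lambda)$ lie within the corresponding intervals of the selected surprise, enlarged by one at each end. Hence
$$
|\mathcal L(\lambda)|\le(\theta U-2\log_2\lambda)_+,\qquad|\mathcal O(\lambda)|\le\Big(\frac{\theta U}{1-2\kappa}-2\log_2\lambda\Big)_+.\tag{9}
$$
By (3), each surprise has $\hat d_{k+2}\ge2^{(1-\eta)u_k}\hat d_k$. Selected indices differ by at least two, so (7) gives
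$$(1-\eta)U\le\log_2(d(T)/d_1).\tag{10}$$

By Lemmas 4 and 5 and (7), every $\lambda$-costly epoch up to $N$ lies in $\mathcal L(\lambda)\cup\mathcal O(\lambda)$. Theorem 1 follows from (9), (10) and $\theta/((1-2\eta)(1-\eta))\le1+9\eta$. Corollary 1 follows by taking $\lambda=1$ and $\lambda=(d_{i^*}/d_1)^{1/2+5\eta}$. ∎

### B.4 Proof of Theorem 2

Write $\mathcal L=\mathcal L(1)$ and $\mathcal O=\mathcal O(1)$. Some epochs of $\mathcal O$ are costless, because a later surprise shows that their exploration was affordable. Define
$$\mathcal J=\{m\ge0:\ \epsilon_m\le z_k\epsilon_k\text{ for some surprise }k\ge m\}.$$

**Lemma 6.** Every epoch in $\mathcal J\setminus\mathcal L$ is costless.

*Proof.* Let $k$ witness that $m\in\mathcal J$. Since $m\notin\mathcal L$, we have $k-m>\theta u_k-4$. By (5),
$$\sqrt{s_k/s_m}\ge2^{(1+\eta)u_k/2-2}\ge z_k^{(1+\eta)/2}/64.$$
Lemma 3 gives $\beta_m\ge z_k\epsilon_k/64\ge\epsilon_m/64$. Now apply Lemma 5. ∎

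**Lemma 7.** We have $U\le(1-\kappa)|\mathcal J\cap\mathcal O|+\frac12(n-|\mathcal O|)$.

*Proof.* Let $e_m=\log_2\epsilon_m$. We match each ascent of this sequence with an earlier descent.

Fix a real $y$, and let $k_1<\dots<k_j$ be the elements of $\mathcal S$ with $e_k<y<e_k+u_k$. Suppose $j\ge1$. By (4), $e_{k_i+2}>y$ for each $i$. Also $e_0>y$, because $2^y<w_{k_1}/896<1$.

Put $k_0=-2$. For each $i$, there is then an $m\in[k_{i-1}+2,k_i)$ with $e_m>y\ge e_{m+1}$. This $m$ satisfies $\epsilon_m\le2^{y+1}\le z_{k_i}\epsilon_{k_i}$, so it lies in $\mathcal J$. These $j$ indices are distinct. Integrating over $y$ gives
$$U\le\sum_{m\in\mathcal J}(e_m-e_{m+1})_+.$$
By (6), each summand is at most $1-\kappa$. If $m\notin\mathcal O$, then $\epsilon_m=\underline\epsilon_m$ by Lemma 4, and the summand is at most $1/2$. ∎

Let $G$ be the number of costless epochs among the first $n$. Lemmas 4–6 and (9) give
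$$G\ge|\mathcal J\cap\mathcal O|+(n-|\mathcal O|)-\theta U.$$
We substitute Lemma 7, which also shows that $U\le n$, and obtain
$$
G\ge\frac\kappa{1-\kappa}\,U+\frac{1-2\kappa}{2-2\kappa}\,(n-|\mathcal O|)-5\eta n.\tag{11}
$$

Let $\kappa=\eta$. Then (9) and (10) give $|\mathcal O|\le(\alpha+9\eta)n$, so (11) gives $G\ge(\frac{1-\alpha}2-11\eta)n$. Theorem 1 gives $G\ge(1-2\alpha-18\eta)n$. This proves part 1.

Let $\kappa=1-1/\sqrt2$. Then $\kappa/(1-\kappa)=1-2\kappa=\sqrt2-1$. By (9), the first term of (11) is at least $(3-2\sqrt2)|\mathcal O|/\theta$. The coefficient of $n-|\mathcal O|$ is $1-1/\sqrt2>3-2\sqrt2$. Hence $G\ge(3-2\sqrt2-6\eta)n$. ∎

## C Proving the Lower Bounds

### C.1 The Instances

Fix an integer $Q$, and let $\Lambda$ tend to infinity through powers of two. In this section, $\lesssim$ and $\gtrsim$ hide constants that depend only on $Q$. We write $s=\log_\Lambda t$, so a unit interval of $s$ spans $\log_2\Lambda$ epochs.

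A context consists of a uniform *region* $b\in\{1,\dots,2Q\}$ and an independent uniform sign vector $\omega$ of length $2^{\Lambda^{2Q}}$. Let $\Delta_b=\Lambda^{-b/2}$. Rewards are Bernoulli, and in region $b$ arm 1 has mean $(1+\Delta_b)/2$. Each region is of one of two kinds.

- In a *blank* region, arm 2 has mean $1/2$.
- In a region *marked* with coordinate $i$, arm 2 has mean $1/2+\Delta_b\omega_i$.

A mark has *size* $a$ if $i\le2^{\Lambda^a}$. For $a=0,\dots,2Q$, let $\mathcal G_a$ contain the models all of whose marks have size $a$. These classes are nested, and $\log_2|\mathcal G_a|\le4Q\Lambda^a$.

Fix an algorithm, and include its random seed in the history. Let $P_f$ be the law of the history under the model $f$. Let $R_t^f$ be the regret of the algorithm's kernels, evaluated under $f$. It is a function of the history.

Suppose $f^*$ is obtained from $f\in\mathcal G_a$ by marking blank regions with indices at least $b$. Then $|f-f^*|\le\Delta_b$, and under $f$ those regions contribute regret at most $\Delta_b$ per round. For the classes $(\mathcal G_a)$, this gives
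$$
\sqrt{d(t)\,t}\lesssim\Lambda^{(a+s)/2}+\Lambda^{s-b/2},\qquad R_t^{f^*}\ge R_t^f-\Lambda^{s-b/2}.\tag{12}
$$

**Lemma 8.** Let region $b$ be blank in $f$, and let $a,\tau\in\{1,\dots,2Q\}$ satisfy $a+b\le\tau$. Let $\mathcal E$ be an event determined by the first $\Lambda^\tau$ rounds, on which $R^f_{\Lambda^\tau}\le\Lambda^{a+b/2-1}$. Then region $b$ can be given a mark of size $a$ so that the resulting model $f'$ satisfies
$$P_{f'}(\mathcal E)\ge P_f(\mathcal E)-o(1),$$
where the error depends only on $Q$ and $\Lambda$. On $\mathcal E$, the regret under any model carrying this mark satisfies
$$R_t\gtrsim\Lambda^{\min\{s,\tau\}-b/2}\qquad\text{for all }s\ge a+b.\tag{13}$$

*Proof.* Write $\Delta=\Delta_b$. Let $\pi_t$ be the conditional probability, given the past, that round $t$ falls in region $b$ and uses arm 2. Put $A_t=\sum_{t'\le t}\pi_{t'}$. Since $R_t^f\ge\Delta A_t/2$, on $\mathcal E$ we have $A_{\Lambda^\tau}\le\bar A:=2\Lambda^{a+b-1}$.

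Under a mark $i$, arm 1 has gap $\Delta/2$ on the contexts of region $b$ with $\omega_i=1$. These contexts have probability $1/(4Q)$, so the regret is at least $\frac\Delta2\big(\frac t{4Q}-A_t\big)$. This proves (13) for $s\le\tau$. Monotonicity of regret gives the rest.

For the change of measure, let $\xi_t=2r_t-1$ if $A_t\le\bar A$ and round $t$ uses arm 2 in region $b$. Otherwise let $\xi_t=0$. With $N_a=2^{\Lambda^a}$, define
$$
X_{i,t}=\prod_{t'\le t}(1+2\Delta\,\omega_{t',i}\,\xi_{t'}),\qquad Z_t=\frac1{N_a}\sum_{i\le N_a}X_{i,t}.
$$
These are mean-one martingales under $P_f$. On $\{A_t\le\bar A\}$, the variable $X_{i,t}$ is the likelihood ratio for mark $i$.

Because $A_t$ is predictable,
$$\mathbb E_f[X_{i,t}^2\mid\text{past}]=X_{i,t-1}^2\big(1+4\Delta^2\pi_t\mathbf 1\{A_t\le\bar A\}\big).$$
So $X_{i,t}^2\exp\big(-4\Delta^2\sum_{t'\le t}\pi_{t'}\mathbf 1\{A_{t'}\le\bar A\}\big)$ is a supermartingale, and $\mathbb E_fX_{i,t}^2\le e^{4\Delta^2\bar A}$.

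The signs $\omega_{t,i}$ are independent of each other and of the past, and $\xi_t^2\le1$. Therefore
$$
\mathbb E_f(Z_t-Z_{t-1})^2\le\frac{4\Delta^2}{N_a^2}\,\mathbb E_f\Big(\sum_iX_{i,t-1}\omega_{t,i}\Big)^2\le\frac{e^{4\Delta^2\bar A}}{N_a}.
$$
Summing over rounds gives $\mathbb E_f(Z_{\Lambda^\tau}-1)^2\le\Lambda^{2Q}e^{8\Lambda^{a-1}}2^{-\Lambda^a}=o(1)$. The probability of $\mathcal E$, averaged over the marks, is thus $\mathbb E_f[Z_{\Lambda^\tau}\mathbf 1_{\mathcal E}]\ge P_f(\mathcal E)-o(1)$. Some mark does at least as well as the average. ∎

### C.2 Proof of Theorem 3

Choose integers $a\ge16/\nu$ and $Q\ge2a+4a/\nu^2$. Let $f_0$ be the model with no marks. Set $\mathcal F_1=\{f_0\}$, $\mathcal F_2=\mathcal G_a$, $D=4Q\Lambda^a$ and $c=1/(8Q)$. For large $\Lambda$, we have $D\le\Lambda^{2a}$ and $D^c\le\Lambda^{1/4}$.

For integers $2a\le\tau<Q$, let $\mathcal E_\tau=\{R^{f_0}_{\Lambda^\tau}\le\Lambda^{\tau/2+2}\}$. Outside $\mathcal E_\tau$, we have $R^{f_0}_t\ge\Lambda^{3/2}\sqrt t$ for $s\in[\tau,\tau+1]$. Suppose $P_{f_0}(\mathcal E_\tau)<1-\nu/2$ for every $\tau$. Then the expected number of such epochs is at least
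$$\frac\nu2(Q-2a)\log_2\Lambda\ge\nu^{-1}\log_2D,$$
which is statement 1.

Otherwise, choose $\tau$ with $P_{f_0}(\mathcal E_\tau)\ge1-\nu/2$, and apply Lemma 8 with $b=\tau-2a+6$. With probability at least $1-\nu$ under the marked model,
$$
\frac{R_t}{\sqrt{Dt}}\gtrsim\Lambda^{(a-6-|s-\tau|)/2}\qquad\text{for }s\ge\tau-a+6.
$$
For large $\Lambda$, this ratio is at least $\lambda D^c$ whenever $|s-\tau|\le a-7-2\log_\Lambda\lambda$. That range contains at least $(2a-14)\log_2\Lambda-4\log_2\lambda-2$ epochs. Since $\nu a\ge16$, statement 2 follows. All the epochs counted end by round $\Lambda^{2Q}\le D^{1/c}$. ∎

### C.3 Blocks of Marks

We construct the instance for Theorem 4 by moving forward in $s$. The construction uses only the law of the algorithm's history, so it produces a fixed model.

We maintain a model $f$, an event $\mathcal E$, and the size $a$ assigned to the latest mark. Initially $f=f_0$, the event is certain, and $a=0$. An integer $s$ is *quiet* on a history if
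$$R^f_{\Lambda^s}\le\Lambda^{(a+s)/2+2}.$$
To *search* an interval, consider the random variable equal to its first quiet integer, or to "none". Return the most likely value under $P_f(\cdot\mid\mathcal E)$, and intersect $\mathcal E$ with the event that this value occurs.

A *block* has a parameter $\mu\in[3,3+2\sqrt2)$ and uses a large integer $Y$. Suppose it starts at an integer $S$, with current size $a_0$. Times within the block are measured from $S$. Put $U_0=y_0=0$ and $u_0=Y$. For $i=1,2,\dots$:

1. Search $[y_{i-1}+u_{i-1},\ \mu u_{i-1})$. If the result is "none", stop. An empty interval returns "none".
2. Otherwise call the result $y_i$, and put
$$U_i=\frac{U_{i-1}+y_i}2,\qquad u_i=U_i-U_{i-1}=y_i-U_i.$$
3. Apply Lemma 8 with $\tau=S+y_i$ to give region $b_i=S-a_0+2i$ a mark of size $a_i=a_0+\lceil U_i\rceil+8$.

If the block makes $I$ marks, its length is $\ell=\lceil\max\{y_I+u_I,\mu u_I\}\rceil$. Write $u=u_I$ and $U=U_I$.

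**Lemma 9.** We have $Y/2\le u_1\le\dots\le u_I$. Moreover $\ell\ge Y$, $\ell\ge\mu u$ and $\ell\ge U+2u$. If $\mu=3$, then $I\le1$ and $U\le u$.

*Proof.* We have $u_1=y_1/2\ge Y/2$. For $i\ge1$,
$$u_{i+1}=(y_{i+1}-U_i)/2\ge(y_i+u_i-U_i)/2=u_i.$$
The bounds on $\ell$ follow from $y_I=U+u$ when $I\ge1$, and from $\mu\ge3$. If $\mu=3$, then $y_1+u_1=3u_1$, so the second interval is empty. Then $U$ equals $0$ or $u$. ∎

The next lemma is where the constant $3+2\sqrt2$ enters.

**Lemma 10.** The number of marks $I$ is bounded in terms of $\mu$ alone, and $\ell\le7\cdot4^IY$.

*Proof.* For $1\le i<I$,
$$2U_{i+1}-U_i=y_{i+1}<\mu(U_i-U_{i-1}).$$
Let $\rho_i=U_{i+1}/U_i>1$. Then $\rho_1<(1+\mu)/2<4$. For $i\ge2$, the AM–GM inequality gives
$$
\rho_i<\frac{1+\mu}2-\frac\mu{2\rho_{i-1}}\le\rho_{i-1}-\sigma,\qquad\sigma:=\sqrt{2\mu}-\frac{1+\mu}2.
$$
We have $\sigma>0$ exactly when $\mu^2-6\mu+1<0$, and this holds for $3\le\mu<3+2\sqrt2$. Hence $I\le2+3/\sigma$. Since $U_1<3Y$ and every $\rho_i<4$, we get $U_I\le4^IY$. The bound on $\ell$ follows. ∎

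Let $I_{\max}$ bound $I$ for all the blocks that we use. Put $W=2I_{\max}+12$, take $Y\ge2W$, and let $\ell_{\max}=7\cdot4^{I_{\max}}Y$.

We check that Lemma 8 applies in step 3. All searches so far concern times up to $\tau$, so $\mathcal E$ is determined by then. Next,
$$a_i+b_i\le S+U_i+W-2\le\tau.\tag{14}$$
Since $\tau$ is quiet on $\mathcal E$, the exponent of the regret there is at most
$$
\frac{a_{i-1}+S+y_i}2+2\le\frac{a_0+S}2+U_i+\frac{13}2\le a_i+\frac{b_i}2-1.
$$
Finally, $S-a_0$ increases from each block to the next, by Lemma 9. Later blocks therefore use only regions with indices at least $b':=S+\ell-a_I+2$. If $I\ge1$, Lemma 9 gives $b'\ge b_I+2$. So successive marked regions differ by at least 2, and each is blank before it is marked.

**Lemma 11.** Let $f^*$ and $\mathcal E$ be the final model and event. On $\mathcal E$, the bound $R^{f^*}_t\gtrsim\Lambda\sqrt{d(t)t}$ holds on a union of at most $I+2$ intervals in the block. Their total length is at least $\ell-u-W^2$.

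*Proof.* We treat three kinds of interval.

*Before a mark is found.* Let $1\le i\le I$ and $s-S\in[U_i+W,y_i]$. By (13), the regret is $\gtrsim\Lambda^{s-b_i/2}$. By (12),
$$\sqrt{d(t)t}\lesssim\Lambda^{(a_i+s)/2}+\Lambda^{s-b_i/2-1}.$$
Since $s\ge a_i+b_i+2$ by (14), the claimed bound holds.

For the other two kinds, note that $s-b'/2\le(a_I+s)/2$ throughout the block. Thus (12) gives $\sqrt{d(t)t}\lesssim\Lambda^{(a_I+s)/2}$.

*After the last mark.* Let $I\ge1$ and $s-S\in[y_I,y_I+u-W]$. By (13) and (14), the regret exponent exceeds $(a_I+s)/2$ by at least
$$\tfrac12(2S+2y_I-a_I-b_I-s)\ge\tfrac12(S+y_I+u-W+2-s)\ge1.$$

*During the last search.* Let $s-S\in[\lceil y_I+u\rceil,\ell)$. The integer $\lfloor s\rfloor$ lies in the last interval searched, so it was not quiet. Under the model current at that time, the regret is at least $\Lambda^{(a_I+s)/2+3/2}$. By (12), later marks reduce it by at most $\Lambda^{(a_I+s)/2}$.

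These intervals have disjoint interiors, because $U_{i+1}\ge U_i+u_i=y_i$. For $I\ge1$, their total length is at least
$$(U-IW)+(u-W)+(\ell-y_I-u-1)\ge\ell-u-W^2.$$
For $I=0$, it is $\ell-u$. ∎

### C.4 Proof of Theorem 4

Choose $\alpha'\in(0,\alpha)$ and $\mu^*\in[3,3+2\sqrt2)$ so that
$$\phi':=\max\{\phi(\alpha'),1/\mu^*\}\le\phi(\alpha)+\nu/4.$$
This is possible because $\phi$ is continuous and $1/(3+2\sqrt2)=3-2\sqrt2$. We also allow an *idle* block, which does nothing and has $(\ell,u,U)=(Y,Y,0)$.

Starting from $S=0$, append blocks while $S\le Q-\ell_{\max}$. Choose each block from the running totals as follows.

| | If $\sum U\le\alpha'\sum\ell$ | Otherwise |
|---|---|---|
| $\alpha'\ge1/3$ | $\mu=\mu^*$ | $\mu=3$ |
| $\alpha'<1/3$ | $\mu=3$ | idle |

Blocks from the last column have $U\le\alpha'\ell$. Hence $\sum U\le\alpha'\sum\ell+\ell_{\max}$ at all times. There are at most $Q/Y$ blocks, so every assigned size is at most
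$$\alpha'Q+\ell_{\max}+9Q/Y.\tag{15}$$

To bound $\sum u$, split the blocks at the last boundary where $\sum U\ge\alpha'\sum\ell$. After this boundary, every block except possibly the first comes from the middle column.

- Suppose $\alpha'\ge1/3$. Every block has $u\le(\ell-U)/2$, so the blocks before the split have $\sum u\le\frac{1-\alpha'}2\sum\ell$. Blocks from the middle column have $u\le\ell/\mu^*$.
- Suppose $\alpha'<1/3$. Every block has $u\le\ell-2U$, so the blocks before the split have $\sum u\le(1-2\alpha')\sum\ell$. Blocks from the middle column have $u\le\ell/3\le(1-2\alpha')\ell$.

In both cases, $\sum u\le\phi'Q+\ell_{\max}$. By Lemma 11, on $\mathcal E$ we have $R_t\gtrsim\Lambda\sqrt{d(t)t}$ for all $s\in[0,Q]$ outside a set of length at most
$$\phi'Q+2\ell_{\max}+W^2Q/Y.\tag{16}$$

Choose $Y$, and then $Q$, so large that (15) is less than $\alpha Q$ and (16) is at most $(\phi(\alpha)+\nu/2)Q$. All the sizes and regions used then lie in the allowed ranges.

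Let $T=\Lambda^Q$. The final model belongs to $\mathcal G_a$ for some $a<\alpha Q$, so $d(T)\le T^\alpha$ for large $\Lambda$. The bound of Lemma 11 gives $R_t\ge T^{1/(2Q)}\sqrt{d(t)t}$ for large $\Lambda$. Passing from intervals to whole epochs loses a number of epochs that is bounded in terms of $Q$, and this is eventually below $\nu n/2$.

There are at most $Q$ searches, each with at most $Q+1$ outcomes, and each mark lowers the probability of $\mathcal E$ by $o(1)$. Therefore
$$P_{f^*}(\mathcal E)\ge(Q+1)^{-Q}-o(1).$$
The theorem holds with $c=\frac12(Q+1)^{-Q}$. ∎

## D Constructing an Estimation Oracle for Finite Classes

Fix a kernel $p$ and $n$ samples. For a model $f$, the excess squared loss over $f^*$ lies in $[-1,1]$. It has mean $e(f)=\|f-f^*\|_p^2$ and second moment at most $4e(f)$. Let $\hat e(f)$ be its empirical mean.

By Bernstein's inequality and a union bound, there is an absolute constant $c_1$ such that, with probability at least $1-\zeta$,
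$$
|\hat e(f)-e(f)|\le\frac{e(f)}2+\frac{c_1\ln(2M|\mathcal F_j|/\zeta)}n\qquad\text{for all }j\text{ and }f\in\mathcal F_j.
$$
Let $\hat f$ minimize the empirical squared loss plus $c_1\ln|\mathcal F_j|/n$ over all $j$ and $f\in\mathcal F_j$. On the event above, for every $j$,
$$e(\hat f)\le3B_j+\frac{4c_1\ln(2M|\mathcal F_j|/\zeta)}n.$$
This gives Assumption 1 with the values stated in Section 2.1.
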